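# PROFITABLE MODEL UPGRADES CAN ERASE ALMOST ALL ACCURACY FOR FIXED-BUDGET USERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When providers reprice inference, a better language model can leave a fixed-budget user with lower accuracy. This reversal is known for one parametric family of scaling curves, with one buyer, independent providers, and small serving costs. We study its scope and size in the same model of divisible computation and perfect verification. First, consider one buyer, zero costs, a unique equilibrium, and providers that remain independent. A provider then has a revenue-increasing upgrade that lowers accuracy if and only if its success rate takes more than one positive value across tasks, and we compute the worst possible loss exactly. Second, we allow finitely many heterogeneous buyers, arbitrary dependence between models, and arbitrary positive serving costs. Every such market with at least two providers admits a simultaneous upgrade of all models that makes no task harder and has two properties. A pure equilibrium exists, and every pure, mixed, or correlated equilibrium gives every buyer arbitrarily small expected accuracy. If the old market has an equilibrium with positive accuracy, the upgrade can also be chosen to raise every provider's expected profit.

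## 1 INTRODUCTION

Repeated sampling with a verifier lets users turn an inference budget into accuracy (Brown et al., 2024; Schaeffer et al., 2025). As long as prices stay the same, a model that finds every task easier can only help them.

Anonymous (2026) showed that repricing can overturn this conclusion. Their main theorem concerns one buyer and independent providers whose failure probabilities after $x$ units of computation have the form

$$F(x)=\left(1+\frac{x}{\tau}\right)^{-\kappa}\exp\left(-\frac{\alpha x}{\tau+x}\right),\qquad \alpha>\kappa>0,\quad \tau>0. \tag{1}$$

Raising one provider's $\alpha$ within $(\kappa,2\kappa)$ improves its model and its revenue, but lowers equilibrium accuracy. The comparison survives sufficiently small serving costs. It leaves open which models are vulnerable, how much accuracy a given market can lose, and whether large costs or shared task difficulty protect users. That paper also names heterogeneous buyers as an open direction.

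Our first main result answers the first two questions for one buyer and independent zero-cost providers. Let $f=-\log F$, and let $M$ be the maximum of $xf'(x)$. Over all upgrades that raise the provider's revenue, the infimum of its equilibrium contribution to negative log failure is exactly

$$\Phi(M)=\log\frac{1+Me^{M+1}}{1+M}. \tag{2}$$

This is strictly below its old contribution unless all tasks that the old model can solve are equally difficult. If revenue need not rise, the infimum is $\Phi(\kappa)$, where $\kappa$ is the tail exponent of the old failure curve.

Our second main result shows that no positive floor remains when all providers upgrade and the upgrades may be correlated. It holds for all positive serving costs, all joint distributions of task difficulty, and every finite population of buyers. One may prescribe a common accuracy in $(0,1)$ and a division of the total budget into positive profits. Some upgrade then creates a market that has a pure equilibrium and in which every correlated equilibrium approximates these targets in expectation.

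Our contributions are threefold. First, we determine, up to closure, all outcomes attainable by upgrading one independent zero-cost provider (Theorem 3), which gives the exact condition for reversal and its exact size (Corollary 4). Second, we show that arbitrarily small upgrades suffice in that setting when $xf'(x)$ has a strict peak and there are at least three positive success rates (Proposition 5). Third, we prove the general-market result (Theorem 6 and Corollary 7). Throughout, computation is divisible, verification is perfect, and unspent funds have no value.

## 2 Problem Formulation

**Failure Curves.** We use the latent-rate model of Anonymous (2026). There are $m\ge2$ providers. A random task has a vector of success rates $\Lambda\in[0,\infty)^m$. An allocation $x\in[0,\infty)^m$ has failure probability, *capability*, and accuracy

$$F(x)=\mathbb E[e^{-\Lambda\cdot x}],\qquad f(x)=-\log F(x),\qquad U(x)=1-F(x).$$

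Capability is continuous, nondecreasing, and concave, with $f(0)=0$. It is smooth for $x>0$, where

$$0\le x_j\partial_jf(x)\le x\cdot\nabla f(x)\le f(x). \tag{3}$$

Adding independent rate vectors adds their capabilities.

For a single provider, write $D=x\,\frac{d}{dx}$ and $H=Df$. Let $\mathbb E_x$ denote expectation after reweighting tasks by $e^{-\Lambda x}/F(x)$. Differentiation gives

$$H(x)=\mathbb E_x[x\Lambda],\qquad DH(x)=\mathbb E_x[x\Lambda]-\operatorname{Var}_x(x\Lambda). \tag{4}$$

By (3), $H(0+)=0$. We say that $H$ has a *strict peak* at $z$ if $z$ is its unique global maximizer, $H''(z)<0$, and $\limsup_{x\to\infty}H(x)<H(z)$. The *tail exponent* is $\kappa=\limsup_{x\to\infty}f(x)/\log x$, which agrees with the parameter $\kappa$ in (1).

**Buyers and Providers.** There are finitely many buyers. Buyer $i$ has budget $B_i>0$ and its own rate vector $\Lambda^{(i)}$, with capability $f^{(i)}$. Put $B=\sum_iB_i$. Provider $j$ has unit cost $c_j\ge0$ and posts one price $p_j>0$ to all buyers. Each buyer maximizes accuracy subject to $p\cdot x\le B_i$, with ties resolved by a fixed measurable rule. If $R_j$ is the total spending on provider $j$, its profit is $\pi_j=(1-c_j/p_j)R_j$.

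A *correlated equilibrium* (Aumann, 1974) is a distribution over price vectors such that no provider gains in expectation by replacing its price with a measurable function of that price. Pure and mixed Nash equilibria are special cases.

**Upgrades.** An *upgrade* is a rate vector $\widetilde\Lambda$ with $\widetilde\Lambda\ge\Lambda$ almost surely, so no task becomes harder for any model. Tasks with equal old rates may receive different new rates. Costs and budgets stay fixed.

**Baseline Markets.** A scalar rate is *admissible* if it is nonconstant and has essential infimum zero. For latent-rate curves, these conditions are equivalent to the standing assumptions $f'>0$, $f''<0$, and $f'(\infty)=0$ of Anonymous (2026). A *baseline market* has one buyer, zero costs, and independent admissible rates. In Sections 3.1–3.4, both the old and the upgraded market are baseline markets.

## 3 Equilibrium Analysis

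### 3.1 Equilibrium Characterization

Let $M_j=\sup H_j$, let $Z_j$ be the set of maximizers of $H_j$ in $(0,\infty)$, and put $\mu^*=\sum_lM_l/B$. We use Theorem 1 of Anonymous (2026): a baseline market has a pure equilibrium exactly when every $Z_j$ is nonempty, and its pure equilibria are then precisely

$$x_j^*=z_j\in Z_j,\qquad p_j^*=\frac{f_j'(z_j)}{\mu^*},\qquad R_j^*=\frac{BM_j}{\sum_lM_l}. \tag{5}$$

With $V_j=f_j(z_j)$, equilibrium accuracy is $1-e^{-\sum_jV_j}$. We call $(M_j,V_j)$ an *outcome* of the rate $\Lambda_j$. As that paper observes, multiplying a rate by a constant divides $z_j$ by that constant and preserves the outcome.

Randomized pricing creates no further outcomes.

**Proposition 1 (Correlated equilibria).** *If a baseline market has a pure equilibrium, then every correlated equilibrium is concentrated on the price vectors in (5).*

*Proof.* At any prices, the buyer's budget multiplier $\mu$ satisfies $f_l'(x_l)\le\mu p_l$, with equality if $x_l>0$. Hence $\mu B=\sum_lH_l(x_l)$, and so $\mu\le\mu^*$.

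If provider $j$ posts $p_j^*$, then $f_j'(x_j)\le\mu p_j^*\le f_j'(z_j)$. It therefore sells at least $z_j$ and earns at least $R_j^*$, whatever its competitors charge. Equality forces $\mu=\mu^*$, and then $x_l\in Z_l$ and $p_l=f_l'(x_l)/\mu^*$ for every $l$.

These guarantees sum to $B$, as do the actual revenues. In a correlated equilibrium, the deviation to $p_j^*$ must therefore earn exactly $R_j^*$ almost surely. Thus all competitors of $j$ almost surely post prices of the form (5). Applying this to two providers proves the claim. □

### 3.2 The Least Capability at a Given Peak

Call an admissible rate *all-or-nothing* if it takes only the values $0$ and $\lambda$, for some $\lambda>0$. The function $\Phi$ in (2) is continuous and strictly increasing on $[0,\infty)$, because $e^{\Phi(M)}=1+M\int_0^1e^{r(M+1)}\,dr$.

**Lemma 2 (Peak inequality).** *Every outcome $(M,V)$ of an admissible rate satisfies $V\ge\Phi(M)$. Equality holds if and only if the rate is all-or-nothing.*

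*Proof.* Let $z$ be the corresponding maximizer and put $Y=z\Lambda$. Since $DH(z)=0$, equation (4) gives $\mathbb E_zY=M$ and $\mathbb E_zY^2=M(M+1)$. Let $\widehat{\mathbb E}$ denote expectation after a further reweighting by $Y/M$, so that $\widehat{\mathbb E}Y=M+1$.

The function $\phi(y)=(e^y-1)/y=\int_0^1e^{ry}\,dr$ is strictly convex. Jensen's inequality yields

$$e^V=\mathbb E_z[e^Y]=1+M\,\widehat{\mathbb E}[\phi(Y)]\ge1+M\phi(M+1)=e^{\Phi(M)}.$$

Equality holds exactly when $Y$ is almost surely constant on $\{Y>0\}$. □

### 3.3 Model Improvement and Equilibrium Accuracy

Up to closure, the old model restricts the outcomes of its upgrades only through its tail exponent.

**Theorem 3 (Upgrade frontier).** *Let $\Lambda$ be an admissible rate with tail exponent $\kappa<\infty$. The set of outcomes of its admissible upgrades has closure*

$$\{(M,V):\ M\ge\kappa,\ \ V\ge\Phi(M)\}. \tag{6}$$

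*The closure is unchanged if we require a strict peak and $\widetilde\Lambda>\Lambda$ almost surely. It is also unchanged if we allow every admissible rate with $\widetilde f\ge f$ pointwise.*

*Proof.* Suppose that $\widetilde f\ge f$ has outcome $(M,V)$. Integrating $D\widetilde f\le M$ gives $f(x)\le\widetilde f(1)+M\log x$ for $x\ge1$, so $M\ge\kappa$. Lemma 2 gives $V\ge\Phi(M)$.

Conversely, Appendix A approximates every pair with $M>\kappa$ and $V\ge\Phi(M)$ by outcomes of admissible upgrades that have a strict peak and satisfy $\widetilde\Lambda>\Lambda$. These pairs are dense in (6). □

**Corollary 4 (Exact reversal).** *Consider a baseline market with a unique pure equilibrium. Fix a provider $j$ and put $V_{-j}=\sum_{l\ne j}V_l$. Consider all upgrades of $j$ alone that yield a baseline market with a pure equilibrium.*

1. *Among those that strictly raise $j$'s revenue, the infimum of equilibrium accuracy is*
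$$1-e^{-V_{-j}}\,\frac{1+M_j}{1+M_je^{M_j+1}}. \tag{7}$$
2. *One of them raises $j$'s revenue and lowers accuracy if and only if $\Lambda_j$ is not all-or-nothing.*
3. *Without the revenue requirement, the infimum is (7) with $M_j$ replaced by the tail exponent $\kappa_j$.*

*The infimum in part 1 is approached by upgrades that make every task strictly easier, have a strict peak, raise $j$'s price, and lower its quantity.*

*Proof.* By (5), the competitors' quantities do not change, and $j$'s revenue rises exactly when $\widetilde M_j>M_j$. The first step in the proof of Theorem 3 shows that $\kappa_j\le M_j$. Parts 1 and 3 now follow from Theorem 3 and the continuity and monotonicity of $\Phi$. Part 2 follows from part 1 and the equality case of Lemma 2.

For the last assertion, multiply the upgraded rate by a large constant. This preserves its outcome and makes $\widetilde z_j<z_j$. Price equals revenue divided by quantity, so it rises. □

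In particular, every provider in such a market that can eventually solve all tasks has a profitable reversal. For a numerical comparison, Anonymous (2026) illustrates (1) with $\kappa=0.2$ and raises $\alpha$ from $0.24$ to $0.36$. The provider's stand-alone accuracy at its equilibrium quantity falls from $51.2\%$ to $44.1\%$. For the same old model, the exact infimum over revenue-increasing upgrades is about $28.1\%$.

### 3.4 Small Improvements

The upgrades that approach (7) may be large. A reversal can also come from an arbitrarily small change.

**Proposition 5 (Local reversal).** *Consider a baseline market with a unique pure equilibrium. Suppose that $H_j$ has a strict peak and that the support of $\Lambda_j$ contains at least three positive points. For every $\varepsilon>0$, some upgrade with a strict peak and*

$$\Lambda_j\le\widetilde\Lambda_j\le(1+\varepsilon)\Lambda_j$$

*raises $j$'s price and revenue, lowers its quantity, and lowers equilibrium accuracy.*

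Three difficulty levels allow the location, height, and capability of the peak to be varied independently. A uniform speed-up then turns any such variation into an upgrade without changing its outcome. Appendix B gives the proof. The proposition applies to every curve in (1), including those with $\alpha\ge2\kappa$.

When all peaks are strict, Theorem 3 of Anonymous (2026) provides a pure equilibrium that varies continuously with costs near zero. If all old curves have strict peaks, each reversal constructed above therefore persists along these equilibria for sufficiently small costs.

### 3.5 Serving Costs, Dependence, and Heterogeneous Buyers

We now return to the general model and upgrade all providers. Define

$$C=\max_i\ \sup\{x\cdot\nabla f^{(i)}(x):\ x>0,\ c\cdot x\le B\}. \tag{8}$$

If all costs are positive, the allocations in (8) are bounded, and (3) gives $C<\infty$ for all rate distributions.

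**Theorem 6 (Prescribed accuracy and profits).** *Consider $m\ge2$ providers and finitely many buyers with arbitrary budgets and arbitrary rate distributions on $[0,\infty)^m$. Assume that all costs are positive or, more generally, that $C<\infty$. Fix $u\in(0,1)$, positive shares $\sigma_1,\dots,\sigma_m$ summing to one, and $\delta>0$.*

*There is a random vector $W\ge0$, independent of the old rates, such that the upgrade $\widetilde\Lambda^{(i)}=\Lambda^{(i)}+W$ has the following properties.*

1. *Every buyer's accuracy strictly increases at every fixed nonzero allocation.*
2. *The upgraded market has a pure equilibrium.*
3. *In every correlated equilibrium of the upgraded market, the purchased accuracies $\widetilde U^{(i)}$ and the profits satisfy*
$$\mathbb E\,|\widetilde U^{(i)}-u|<\delta\quad\text{for all }i,\qquad |\mathbb E\,\pi_j-\sigma_jB|<\delta\quad\text{for all }j.$$

The construction divides tasks into two classes. The common class sets accuracy and revenue shares, at quantities so small that serving costs and old capabilities are negligible. A provider might still cut its price far enough for its old capability to matter. The rare class removes this incentive. After a deep price cut it accounts for most remaining failures, and on these tasks the competitors have very high marginal value. The argument of Proposition 1 then holds approximately and controls every equilibrium. Appendix C gives the proof.

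**Corollary 7 (Profitable collapse).** *Suppose that all costs are positive. Fix any correlated equilibrium of the old market in which some buyer has positive expected accuracy, and let $\varepsilon>0$. There is an upgrade of all providers after which a pure equilibrium exists, and every correlated equilibrium gives every provider strictly higher expected profit and every buyer expected accuracy below $\varepsilon$.*

*Proof.* The old expected profits are nonnegative, since a provider can price at cost. They sum to less than $B$, since costly computation is purchased with positive probability. Choose shares such that each $\sigma_jB$ exceeds the old expected profit of provider $j$. Apply Theorem 6 with sufficiently small $u$ and $\delta$. □

Theorem 6 also applies to any baseline market with a pure equilibrium, where $C\le\sum_jM_j$. By Theorem 3, upgrades within the baseline class keep pure-equilibrium accuracy at or above $1-e^{-\sum_j\Phi(\kappa_j)}$. Correlated upgrades remove this floor even at zero cost.

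## 4 Related Work

**Test-Time Scaling.** Brown et al. (2024) document how accuracy scales under repeated sampling. Levi (2024) and Schaeffer et al. (2025) trace its power-law exponent to the frequency of very difficult tasks. Appendix A uses an elementary form of this connection. Artola Velasco et al. (2026) study providers that choose inference effort, and Huang et al. (2026) study model design followed by price competition under logit demand.

**Competition and Model Quality.** The closest work is Anonymous (2026). The pricing model, the characterization (5), the family (1), the neutrality of uniform speed-ups, and the first reversal in this model are due to that paper. Our results replace its parametric comparison with an exact frontier and a construction for general markets. Related nonmonotonicities appear in competing prediction services (Jagadeesan et al., 2023) and in strategic learning (Handina and Mazumdar, 2024). The conflict between the marginal and total value of quality goes back to Spence (1975). Harks and von Falkenhausen (2013) study the worst-case size of a comparative-statics paradox in multimarket oligopoly.

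**Pricing under Budgets.** Bertoletti and Etro (2016) relate oligopoly markups to substitution elasticities under general symmetric preferences. In data markets with several budget-constrained buyers, pure equilibria can fail to exist (Chaudhury et al., 2026a;b), which makes existence a necessary part of a statement like Theorem 6. Our proofs use several classical ideas: two-point extremizers in moment problems (Karlin and Studden, 1966), subordination by stable laws (Schilling et al., 2012), and guaranteed payoffs in constant-sum games. The limiting payoffs in Appendix C have the ratio form of a Tullock (1980) contest.

## 5 Discussion and Conclusion

In baseline markets with a unique equilibrium, only all-or-nothing models are immune to a profitable reversal. The peak height sets the exact floor for revenue-increasing upgrades, and the tail exponent sets the floor for all upgrades within that class. When all providers upgrade and dependence is allowed, neither serving costs nor buyer heterogeneity guarantees any positive accuracy.

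These are worst-case statements. The upgrade in Theorem 6 has large, heavy-tailed rates and is purchased in very small quantities. The proof relies on divisible computation and on buyers who place no value on unspent funds, so it does not cover integer calls or an outside option. The exact frontier for upgrading a single provider under large costs or dependent rates remains open.

## A Proof of the Upgrade Frontier

### A.1 Stability of Strict Peaks

**Lemma 8.** *Let $H$ have a strict peak of height $M$ at $z$. Suppose that smooth functions $H_n$ converge to $H$ in $C^2$ near $z$. Suppose also that, for some $R>z$, they converge uniformly on $(0,R]$ and $\limsup_n\sup_{x\ge R}H_n(x)<M$. Then, for large $n$, $H_n$ has a strict peak at some $z_n$, with $z_n\to z$ and $H_n(z_n)\to M$.*

*Proof.* Take a small closed interval $I$ around $z$ on which $H''<0$. Outside its interior, $H$ is bounded away from $M$. For large $n$, the same holds for $H_n$ with a fixed margin, while $H_n(z)\to M$ and $H_n''<0$ on $I$. Thus $H_n$ has a strict peak in $I$. The interval can be taken arbitrarily small. □

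The hypothesis involving $R$ holds whenever $H_n\to H$ uniformly on $(0,\infty)$.

### A.2 Prescribing the Outcome

Fix $M>\kappa$ and $V\ge\Phi(M)$. Put $d=V-\Phi(M)$ and choose $\theta\in(\kappa,M)$.

Let $A$ equal $M+1$ with probability $Me^{M+1}/(1+Me^{M+1})$, and zero otherwise. Its capability $g$ satisfies

$$g(1)=\Phi(M),\qquad Dg(x)=\frac{M(M+1)x}{M+e^{(M+1)(x-1)}}.$$

Since $e^y\ge1+y$, the denominator is at least $(M+1)x$, with equality only at $x=1$. Also, $(Dg)''(1)=-M(M+1)$ and $Dg(\infty)=0$. Hence $Dg$ has a strict peak of height $M$ at $1$.

Write $G_r$ for a $\mathrm{Gamma}(r,1)$ variable. The independent sum $W_k=A+e^{dk}G_{1/k}+G_\theta/k$ has capability

$$w_k(x)=g(x)+\frac1k\log(1+e^{dk}x)+\theta\log(1+x/k).$$

As $k\to\infty$, the middle term tends to $d$ locally uniformly on $(0,\infty)$. Its first three $D$-derivatives are at most $1/k$ in absolute value everywhere. The last term and its first three $D$-derivatives tend to zero uniformly on bounded sets, and its first $D$-derivative is at most $\theta$ everywhere.

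Choose $R>1$ with $\sup_{x\ge R}Dg(x)<M-\theta$. By Lemma 8, $W_k$ has a strict peak for large $k$, and its outcome tends to $(M,V)$.

Fix a large $k$ and write $W=W_k$ and $w=w_k$. This rate is admissible and almost surely positive. Moreover,

$$\mathbb P(W\le t)\le\mathbb P(G_\theta\le kt)\le\frac{(kt)^\theta}{\Gamma(\theta+1)}. \tag{9}$$

### A.3 Dominating the Old Rate

Choose $\kappa'\in(\kappa,\theta)$. For large $x$,

$$x^{-\kappa'}\le F(x)\le\mathbb P(\Lambda\le t)+e^{-tx}.$$

Take $x=t^{-\theta/\kappa'}$. Then $e^{-tx}=o(t^\theta)$ as $t\downarrow0$, so $\mathbb P(\Lambda\le t)\ge t^\theta/2$ for small $t$. For each $n\ge1$, there is consequently some $b_n>0$ with

$$\mathbb P(\Lambda\le t)\ge b_nt^\theta\qquad(0\le t\le n). \tag{10}$$

Let $\Lambda'$ be a copy of $\Lambda$ independent of $W$, and set

$$T_n=\Lambda'\,\mathbf 1\{\Lambda'>n\},\qquad X_n=s_nW+T_n.$$

By (9) and (10), a sufficiently large $s_n$ ensures $\mathbb P(X_n\le t)\le\mathbb P(\Lambda\le t)$ for $t\le n$. For $t>n$, the same inequality follows from $\mathbb P(T_n\le t)=\mathbb P(\Lambda\le t)$.

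The quantile coupling therefore gives a version of $X_n$ with $X_n\ge\Lambda$ almost surely. It uses only $\Lambda$ and an independent uniform variable, so it preserves independence from the competitors. Since $X_n>0$, the rate $\widetilde\Lambda_n=2X_n$ strictly exceeds $\Lambda$. It is admissible because $W$ is admissible and $\mathbb P(T_n=0)>0$.

It remains to identify its outcome. In the variable $y=2s_nx$, its capability is $w(y)+f_{T_n}(y/s_n)$, where $f_{T_n}$ is the capability of $T_n$. For $0\le r\le3$, the function $D^r(1-e^{-xT_n})$ is bounded by a universal constant and vanishes when $T_n=0$. Hence

$$\sup_{x>0}|D^rf_{T_n}(x)|=O\big(\mathbb P(\Lambda>n)\big)\longrightarrow0.$$

This estimate is unaffected by rescaling $x$. By Lemma 8, $\widetilde\Lambda_n$ has a strict peak for large $n$, and its outcome converges to that of $W$. Choosing first $k$ and then $n$ large completes the proof of Theorem 3. □

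## B Proof of the Local Reversal

Drop the index $j$ and rescale so that $z=1$. Choose a compact interval $I\subset(0,\infty)$ whose interior contains three support points of $\Lambda$. For a bounded measurable function $\eta$ vanishing outside $I$, put $\Lambda_t=\Lambda(1+t\eta(\Lambda))$. For small $|t|$, let $f_t$ be its capability. Differentiation under the expectation gives

$$\psi(x):=\partial_tf_t(x)\big|_{t=0}=\mathbb E\big[\eta(\Lambda)\,x\Lambda\,e^{f(x)-x\Lambda}\big].$$

Since $Df(1)=M$ and $D^2f(1)=0$,

$$(\psi,D\psi,D^2\psi)(1)=\mathbb E_1\Big[\eta(\Lambda)\,\Lambda\,\big(1,\ \ 1+M-\Lambda,\ \ (1+M-\Lambda)^2-\Lambda\big)\Big]. \tag{11}$$

The three polynomials in (11) form a basis of the polynomials of degree at most two. No nonzero such polynomial vanishes at three points. Their Gram matrix for the inner product $\mathbb E_1[\mathbf 1_I(\Lambda)\Lambda P(\Lambda)Q(\Lambda)]$ is therefore invertible. We can thus choose $\eta$, equal to a polynomial on $I$, so that (11) equals $(-1,1,0)$.

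For small $|t|$, all perturbed rates stay in a fixed compact subset of $[\lambda_0,\infty)$ with $\lambda_0>0$. Thus $F_t-F$ and $D(F_t-F)$ are $O(|t|(1+x)^2e^{-\lambda_0x})$. On the other hand,

$$F(x)\ge\mathbb P(\Lambda\le\lambda_0/2)\,e^{-\lambda_0x/2},$$

and this probability is positive by admissibility. Since $H$ is bounded, $H_t=-DF_t/F_t$ converges to $H$ uniformly on $(0,\infty)$. It also converges in $C^2$ near $1$. Lemma 8 gives a strict peak $z_t$.

Apply the implicit function theorem to $D^2f_t(z_t)=0$. At $t=0$, we obtain

$$\dot z=-\frac{D^2\psi(1)}{H''(1)}=0,\qquad \dot M=D\psi(1)=1,\qquad \dot V=\psi(1)=-1.$$

Finally, put $K=\|\eta\|_\infty+1$ and $\widetilde\Lambda=(1+Kt)\Lambda_t$. For small $t>0$, we have $\Lambda\le\widetilde\Lambda\le(1+\varepsilon)\Lambda$, so $\widetilde\Lambda$ is an admissible upgrade. Its outcome is $(M+t+o(t),\,V-t+o(t))$, and its quantity is $1-Kt+o(t)$. Equation (5) now gives every assertion of Proposition 5. □

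## C Proof of the General-Market Theorem

We construct a sequence of upgrades indexed by $n$ and show that every sufficiently large $n$ works. Dependence on $n$ is often suppressed.

### C.1 The Upgrade

Define

$$a(v)=\frac94\cdot\frac{2v}{1+2v}+\frac34\log(1+2v),\qquad b(v)=\frac{4v}{1+v}.$$

Direct calculation gives

$$Da(v)=1-\left(\frac{v-1}{2v+1}\right)^2,\qquad Db(v)=1-\left(\frac{v-1}{v+1}\right)^2. \tag{12}$$

In particular, $0<Db\le Da\le1$ on $(0,\infty)$.

Every positive multiple of $a$ or $b$ is the capability of a rate. The logarithmic term comes from a Gamma variable, and each rational term comes from a Poisson sum of exponential variables.

For $n\ge2$, let $S$ be a positive stable variable with $\mathbb Ee^{-xS}=e^{-x^{1/n}}$ (Schilling et al., 2012). If $A$ is independent of $S$ and has capability $g$, conditioning on $A$ shows that $sA^nS$ has capability $g((sx)^{1/n})$.

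Choose $\beta>0$ with $1-e^{-\beta a(1)}=u$, and write $v_j=(s_nx_j)^{1/n}$, where $s_n$ is fixed below. By the preceding facts, a mixture of two product distributions gives a vector $W\ge0$ with

$$\mathbb Ee^{-W\cdot x}=\Big(1-\frac1n\Big)\exp\Big(-\beta\sum_j\sigma_ja(v_j)\Big)+\frac1n\exp\Big(-n^2\beta\sum_j\sigma_jb(v_j)\Big). \tag{13}$$

The upgrade multiplies each buyer's failure probability by (13), which is less than one for $x\ne0$. This proves part 1.

Let $\rho(v)$ be the second term of (13) divided by the whole expression. Put $k(v)=1-\rho+n^2\rho\ge1$ and $\omega(v)=n^2\rho/k\in[0,1]$. Differentiating the upgraded capability gives

$$x_j\partial_j\widetilde f^{(i)}(x)=\frac{\beta k(v)}{n}\,\sigma_jh_{ij}(v), \tag{14}$$

where

$$h_{ij}=(1-\omega)Da(v_j)+\omega Db(v_j)+e_{ij},\qquad e_{ij}=\frac{n\,x_j\partial_jf^{(i)}(x)}{\beta\sigma_jk(v)}\ge0.$$

### C.2 Choosing the Scale

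Since $a$ is unbounded and $b$ is bounded, there is an $L_n$, independent of $s_n$, such that $\rho(v)\ge1/2$ whenever $\max_lv_l\ge L_n$. In that region, $k\ge n^2/2$. If also $c\cdot x\le B$, then (8) gives

$$e_{ij}\le\frac{2C}{n\beta\sigma_j}.$$

In the remaining region, $x_l\le L_n^n/s_n$ for all $l$, and (3) gives $e_{ij}\le nf^{(i)}(x)/(\beta\sigma_j)$. For fixed $n$, this tends to zero uniformly as $s_n\to\infty$.

Let $Q=[1/2,2]^m$. For fixed $n$, the function $v\mapsto f^{(i)}(v_1^n/s,\dots,v_m^n/s)$ tends to zero in $C^3(Q)$ as $s\to\infty$. Indeed, for $y$ in a compact subset of $(0,\infty)^m$, the function $1-e^{-\Lambda^{(i)}\cdot y/s}$ and each of its $y$-derivatives are bounded independently of $\Lambda^{(i)}$ and $s$. For each value of $\Lambda^{(i)}$ they tend to zero uniformly in $y$, so dominated convergence applies.

We may therefore choose $s_n$ growing so quickly that both of the following hold for all $i$ and $j$:

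- $e_{ij}\to0$ uniformly on $\{x>0:c\cdot x\le B\}$;
- as functions of $v$, the quantities $e_{ij}$, $f^{(i)}$, and $c_jv_j^n/s_n$ tend to zero in $C^2(Q)$.

On $Q$, the function $\rho$ and its first two derivatives are bounded by a polynomial in $n$ times $e^{-n^2\beta b(1/2)}$. Thus $\omega\to0$ in $C^2(Q)$. We obtain a global and a local estimate:

$$Db(v_j)\le h_{ij}(v)\le Da(v_j)+o(1)\quad\text{uniformly for }x>0,\ c\cdot x\le B, \tag{15}$$

$$h_{ij}(v)\longrightarrow Da(v_j)\quad\text{in }C^2(Q). \tag{16}$$

### C.3 Buyer Demand

The first component of the mixture has independent nonconstant coordinates, so $W$ is not concentrated on an affine hyperplane. By Hölder's inequality, its capability is strictly concave. Hence each $\widetilde f^{(i)}$ is strictly concave and strictly increasing. Its derivative in $x_j$ is infinite at $x_j=0$ because of the power $1/n$.

Each buyer's demand is therefore unique, positive in every coordinate, and exhausts the budget. The necessary and sufficient first-order conditions say that spending on provider $j$ is proportional to (14).

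Reparameterize prices by $t_j=(s_n/p_j)^{1/n}\in(0,\infty)$. Let $R_{ij}$ be buyer $i$'s spending on provider $j$, and let $v^{(i)}$ be its transformed demand. Demand is characterized by

$$R_{ij}=B_i\,\frac{\sigma_jh_{ij}(v^{(i)})}{\sum_l\sigma_lh_{il}(v^{(i)})},\qquad v_j^{(i)}=t_jR_{ij}^{1/n}. \tag{17}$$

The revenues $R_j=\sum_iR_{ij}$ sum to $B$, and $\pi_j=(1-c_jt_j^n/s_n)R_j$.

Call a price profile *viable* if $p\ge c$. At such a profile every demand satisfies $c\cdot x\le B$, so (15) applies. Since demand is always positive, a price below cost gives strictly negative profit. Replacing all such prices by the cost would be a profitable deviation if they occurred with positive probability. Every correlated equilibrium is therefore almost surely viable.

### C.4 A Revenue Guarantee

**Lemma 9.** *Along any subsequence of $n$, consider viable profiles with $t_j\to1$ for one fixed provider $j$. Then $\liminf R_j\ge\sigma_jB$. If also $R_j\to\sigma_jB$, then $t\to\mathbf 1$.*

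*Proof.* Evaluate $h_{il}$ at buyer $i$'s demand and put $S_i=\sum_l\sigma_lh_{il}$. By (12) and (15), every $h_{il}$ and every $S_i$ is at most $1+o(1)$.

Equation (17) gives $v_j^{(i)}\le t_jB_i^{1/n}\to1$. Since $Db(v)\ge4v/9$ for $v\le2$, it also gives $R_{ij}\ge\gamma_0v_j^{(i)}$ for a constant $\gamma_0>0$ and all large $n$. Substituting this back yields

$$\big(v_j^{(i)}\big)^{1-1/n}\ge t_j\gamma_0^{1/n}\longrightarrow1.$$

Thus $v_j^{(i)}\to1$ and $h_{ij}\to1$. Consequently, $\liminf R_{ij}\ge\sigma_jB_i$ for each $i$. Summing proves the first claim.

If $R_j\to\sigma_jB$, then $R_{ij}\to\sigma_jB_i$ for each $i$, so every $S_i\to1$. Because all shares are positive, every $h_{il}\to1$. Equations (12) and (15) then force $v_l^{(i)}\to1$. Also $R_{il}\to\sigma_lB_i>0$, and hence $t_l=v_l^{(i)}R_{il}^{-1/n}\to1$. □

### C.5 The Local Limit

By (16), the first expression in (17), viewed as a function of $v$, converges in $C^2(Q)$ to a positive function. Buyer $i$'s inverse demand $v\mapsto(v_jR_{ij}(v)^{-1/n})_j$ therefore converges to the identity in $C^2(Q)$.

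For large $n$, the inverse function theorem gives an inverse defined on $Q'=[3/4,3/2]^m$, which converges to the identity in $C^2(Q')$. This inverse is the buyer's demand, since (17) is sufficient for optimality. It follows that

$$\pi_j(t)\longrightarrow\Pi_j(t):=B\,\frac{\sigma_jDa(t_j)}{\sum_l\sigma_lDa(t_l)}\quad\text{in }C^2(Q'), \tag{18}$$

$$\widetilde U^{(i)}(t)\longrightarrow1-\exp\Big(-\beta\sum_l\sigma_la(t_l)\Big)\quad\text{uniformly on }Q'. \tag{19}$$

At $t=\mathbf 1$, these limits equal $\sigma_jB$ and $u$.

### C.6 Existence of a Pure Equilibrium

By (12), $(Da)'(1)=0$ and $(Da)''(1)=-2/9$. The vector field $(\partial_j\Pi_j)_j$ thus vanishes at $\mathbf 1$. Its Jacobian there is diagonal, with entries

$$-\tfrac29B\sigma_j(1-\sigma_j)<0.$$

A nondegenerate zero persists under small $C^1$ perturbations. By (18), for large $n$ there are profiles $\bar t\to\mathbf 1$ with $\partial_j\pi_j(\bar t)=0$ for all $j$. There is also a fixed $r>0$ such that $\partial_j^2\pi_j<0$ on $[1-r,1+r]^m$ for large $n$. No deviation from $\bar t$ within $[1-r,1+r]$ is therefore profitable.

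Suppose that $\bar t$ fails to be an equilibrium for infinitely many $n$. Along a subsequence, a fixed provider $j$ has a profitable deviation $t_j$ with $|t_j-1|>r$. Since $\pi_l(\bar t)\to\sigma_lB>0$ for every $l$, the deviating profile is viable and satisfies $\liminf R_j\ge\sigma_jB$.

At the same profile, Lemma 9 gives $\liminf R_l\ge\sigma_lB$ for each $l\ne j$. Revenues sum to $B$, so $R_l\to\sigma_lB$ for all $l$. The second claim of Lemma 9, applied to a competitor, forces $t_j\to1$. This contradiction proves part 2.

### C.7 All Correlated Equilibria

Choose $r\in(0,1/4)$ so small that the limit in (19) is within $\delta/4$ of $u$ whenever $\|t-\mathbf 1\|_\infty\le r$. There are $\gamma>0$ and $\xi_n\to0$ such that, for large $n$, every viable $t$ and every $j$ satisfy

$$\pi_j(1,t_{-j})\ge\sigma_jB-\xi_n+\gamma\,\mathbf 1\Big\{\max_{l\ne j}|t_l-1|>r\Big\}. \tag{20}$$

Indeed, the profile $(1,t_{-j})$ is viable for large $n$, and $j$'s profit there differs from its revenue by at most $Bc_j/s_n\to0$. If no such $\xi_n$ existed, a sequence of profiles would violate the first claim of Lemma 9. If no such $\gamma$ existed, a sequence would violate the second.

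Take any correlated equilibrium, and sum the incentive constraints for the constant deviations $t_j=1$. Total profit is at most $B$, and each coordinate belongs to a competitor of some provider. Hence

$$B\ge\sum_j\mathbb E\,\pi_j\ge B-m\xi_n+\gamma\,\mathbb P(\|t-\mathbf 1\|_\infty>r).$$

The last probability is at most $m\xi_n/\gamma$, uniformly over correlated equilibria. Since accuracy lies in $[0,1]$, equation (19) gives $\mathbb E|\widetilde U^{(i)}-u|<\delta$ for every $i$ and all large $n$.

Finally, (20) and the bound on total profit give

$$\sigma_jB-\xi_n\le\mathbb E\,\pi_j\le\sigma_jB+(m-1)\xi_n.$$

This proves part 3 and completes the proof of Theorem 6. □
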